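# Testing Monotonicity on Distributive Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that monotonicity of Boolean functions on an arbitrary finite distributive lattice can be tested with $\mathrm{poly}(1/\epsilon)$ queries, independently of the size, height and dimension of the lattice. Distance is taken under the chain measure, which is the distribution of a random element of a random maximal chain. The test repeatedly compares the values of the function at two points of a random maximal chain.

The analysis shows that a function that is close to monotone along a typical maximal chain is close to monotone on the whole lattice. It also gives a removal lemma with polynomial bounds. The main tool is an optimal transport, constrained by the order, inside the order polytope.

## 1. Introduction

This work concerns *testing whether a Boolean function on a lattice is monotone*. A function $f:L\to\{0,1\}$ is *monotone* if $f(x)\le f(y)$ whenever $x\le y$. A tester is given a parameter $\epsilon>0$ and may query $f$. It should accept monotone functions, and reject with probability at least $2/3$ every function whose distance from all monotone functions exceeds $\epsilon$.

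Goldreich, Goldwasser, Lehman, Ron and Samorodnitsky [13] gave a tester of complexity $O(n/\epsilon)$ for the cube $\{0,1\}^n$ under the uniform measure, and extended it to products of chains. Their analysis repairs the function one coordinate at a time, so it needs the domain to be a product. Its cost also grows with the dimension.

We give a tester for *every finite distributive lattice*, whose query complexity depends only on $\epsilon$, and polynomially so. Distance is taken under the chain measure, described next.

### 1.1. Distributive lattices and the chain measure

By Birkhoff's theorem, a finite distributive lattice $L$ is the family of *ideals* (downward closed subsets) of a poset $Q$, ordered by inclusion. Let $n=|Q|$. One may regard $Q$ as a set of attributes with an arbitrary system of prerequisites, and $L$ as the set of consistent instances. The cube arises when there are no prerequisites. Other examples are hypergrids, partitions or plane partitions in a box, and the stable matchings of a marriage instance.

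A *maximal chain* $x_0\subset x_1\subset\dots\subset x_n$ is an order of acquiring all the attributes, that is, a linear extension of $Q$. The *chain measure* $\mu$ is the distribution of a uniform element of a uniform maximal chain. On the cube it is the Lubell measure, $\mu(x)=1/\big((n+1)\binom n{|x|}\big)$.

There are two reasons for using this measure. First, a uniform maximal chain can be sampled in expected polynomial time for every $Q$ [16]. No such method is known for a uniform ideal, where the corresponding counting problem is #BIS-equivalent [8]. Second, a bound independent of $n$ is impossible under the uniform measure, already on the cube [6].

### 1.2. The chain test

**Algorithm 1.** On input $Q,\epsilon$ and oracle access to $f:L\to\{0,1\}$, perform $O(\epsilon^{-81})$ independent rounds of the following.

1. Select a uniform maximal chain $x_0\subset\dots\subset x_n$ and a uniform pair of indices $0\le k\le l\le n$.
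2. Query $f(x_k)$ and $f(x_l)$.
3. If $f(x_k)>f(x_l)$, then *reject*.

If no round rejects, then *accept*.

**Theorem 1.** *On every finite distributive lattice, Algorithm 1 is a tester for monotonicity under the chain measure. It is non-adaptive, never rejects a monotone function, and makes $\mathrm{poly}(1/\epsilon)$ queries.*

Let $\delta(f)$ be the probability that one round rejects. Let $\epsilon(f)$ be the minimum of $\mu(f\ne g)$ over all monotone $g$. Theorem 1 is immediate from the following relation between these quantities.

**Theorem 2.** *There is an absolute constant $c>0$ such that for every finite distributive lattice $L$ and every $f:L\to\{0,1\}$,*
$$\delta(f)\ \ge\ c\cdot\epsilon(f)^{81}.$$

In the other direction we have:

**Proposition 3.** *For every $f$, $\delta(f)\le 2\epsilon(f)$.*

We have not tried to optimize the exponent in Theorem 2. Some polynomial loss is necessary, and the hypothesis of distributivity cannot simply be dropped.

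**Proposition 4.**

1. *For every $0<\alpha\le1/4$ and all large $n$, some $f$ on $\{0,1\}^n$ has $\epsilon(f)\ge\alpha/5$ and $\delta(f)=O(\alpha^3)$.*
2. *For every integer $N\ge10$, some $f$ on a graded, non-distributive lattice has $\epsilon(f)\ge1/5$ and $\delta(f)\le1/N$.*

**Perspective.** Applying Proposition 3 to each maximal chain $C$, we obtain from Theorem 2 that
$$\epsilon(f)=O\Big(\mathrm E_C\big[\epsilon(f|_C)\big]^{1/81}\Big).$$
Thus maximal chains play the role that lines play in low degree testing. The reduction to axis-parallel lines in [13, Lemma 9] loses a factor proportional to the dimension. The reduction to chains loses nothing that depends on the domain.

### 1.3. A removal lemma

It is convenient to traverse the chain in continuous time. Select a uniform maximal chain and $n$ independent uniform times in $[0,1]$. Let $X_s$ be the element of the chain whose size is the number of times below $s$, and let $\mu_s$ be its distribution. On the cube, $\mu_s$ is the $s$-biased product measure. Call a pair $(a,b)$ *$\gamma$-separated* if $a$, $b-a$ and $1-b$ are all at least $\gamma>0$.

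**Theorem 5.** *Let $L$ be a finite distributive lattice, let $(a,b)$ be $\gamma$-separated, and let $S,T\subseteq L$. There is an upward closed set $U\subseteq L$ such that*
$$\mu_a(S\setminus U)+\mu_b(T\cap U)\ \le\ \Pr[X_a\in S,\ X_b\in T]^{\gamma^2/600}.$$

In words, if few chains lead from $S$ to $T$, then a small deletion destroys every inclusion between the two sets.

For an example, let $p<1/2$ and $\mathcal F\subseteq\{0,1\}^n$. Form two disjoint sets by placing each element in either one with probability $p$. Suppose both sets belong to $\mathcal F$ with probability $\delta$. Apply Theorem 5 with $(a,b)=(p,1-p)$ to $\mathcal F$ and its family of complements. It follows that $\mathcal F$ becomes intersecting after deleting $\mu_p$-measure at most $\delta^{\gamma^2/600}$, where $\gamma=\min(p,1-2p)$.

### 1.4. Extensions

**1.4.1. Other measures.** If $\mu'\le B\mu$ pointwise, then distances under $\mu'$ are at most $B$ times those under $\mu$. Hence $\mathrm{poly}(B/\epsilon)$ rounds of the same test suffice for $\mu'$. In particular, if $\mu'$ is the average of $\mu_s$ over an interval of length $w$, then $\mathrm{poly}(1/w\epsilon)$ queries suffice. For the uniform measure on the cube one may take $B=O(\sqrt n)$, which recovers its polynomial testability.

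**1.4.2. Other ranges.** Given $f:L\to\{0,\dots,r\}$, let $f_i$ be the indicator of $f\ge i$. As in [13, Lemma 15], $\epsilon(f)\le\sum_i\epsilon(f_i)$ and $\delta(f)\ge\max_i\delta(f_i)$. Hence $\mathrm{poly}(r/\epsilon)$ queries suffice.

### 1.5. Techniques

A function that is far from monotone has a large matching of violating pairs. The difficulty is that these pairs may form an exponentially small fraction of the pairs seen by the test.

We lift the matching to the order polytope of $Q$ and rematch it so as to minimize squared Euclidean length, allowing only pairs that are comparable in $L$. Two paths that pass through a common element of $L$ may exchange endpoints. Consequently the constraint is invisible locally, and the classical theory of optimal transport [4, 20] applies.

We then merge two points of each transport path into one point of the polytope, which encodes a maximal chain through both of the corresponding ideals. The merging is done coordinatewise by a monotone rule, so it respects every poset $Q$. A determinant inequality shows that the merged points occupy a large volume.

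### 1.6. Related work

Under the uniform measure on the cube, $\tilde O(\sqrt n/\epsilon^2)$ queries suffice [17], and the exponent $1/2$ is optimal [6]. Testing pairs on a random path goes back to [5]. Bounds of order about $\sqrt n$ are also known for biased cubes [3] and hypergrids [2]. For general posets of size $N$, Fischer et al. [11] gave an $O(\sqrt{N/\epsilon})$ tester and a non-adaptive lower bound of $N^{\Omega(1/\log\log N)}$. Under an arbitrary unknown measure on the cube, exponentially many queries are needed [14]. We know of no earlier tester for general distributive lattices with complexity even polynomial in $n$.

The closest results are removal lemmas on the cube. Friedgut and Regev [12] proved one for Kneser graphs and product graphs, by an argument modelled on Fox's proof of the graph removal lemma. Lifshitz [19] proved that almost monotone functions are approximated by monotone juntas. This gives a qualitative form of Theorem 5 for the cube, and hence, through Lemma 8 below, of Theorem 2 for the cube. These proofs rely on the product structure. We are not aware of earlier polynomial bounds even in that case.

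Our proof draws on several earlier ideas. Rerouting a matching of violating pairs originates with Lehman and Ron [18]. Transport constrained by an order appears in Lorentzian geometry [21] and in Ferreira Pinto's directed Poincaré inequality [10]. Lemma 11 is a relative of the four functions theorem [1] and of its connections with the Prékopa–Leindler inequality [7, 15].

### 1.7. Open problems

Our results leave open whether every distributive lattice has a $\mathrm{poly}(n/\epsilon)$ tester under the *uniform* measure. It is also open whether Theorem 2 extends to modular lattices, and whether its exponent can be lowered to $3$.

**Organization.** Section 3 derives Theorems 2 and 5 from a routing lemma, which is proved in Section 4. Propositions 3 and 4 are proved in Section 5.

## 2. Preliminaries

Identify $Q$ with $\{1,\dots,n\}$. Its *order polytope* [22] is
$$\mathcal O=\{z\in[0,1]^n:\ z_i\le z_j\text{ whenever }i<_Qj\}.$$
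Let $\lambda$ be the uniform probability measure on $\mathcal O$, and let $X_s(z)=\{i:z_i<s\}$, which is an ideal.

The polytope splits into congruent simplices, one for each linear extension. So for $z\sim\lambda$, the process $X_s(z)$ is the one defined in Section 1.3. In particular, $\mu=\int_0^1\mu_s\,ds$. Two independent uniform times give a uniform pair of ranks $k\le l$. Therefore
$$\delta(f)=2\iint_{s<t}\delta(s,t)\,ds\,dt,\qquad\text{where }\ \delta(s,t)=\Pr[f(X_s)>f(X_t)].\tag{1}$$

**Definition 1.** Let $S,T\subseteq L$ and $0<a<b<1$. A *fractional matching* assigns weights $w(x,y)\ge0$ to the pairs $x\in S$, $y\in T$ with $x\subseteq y$, subject to $\sum_yw(x,y)\le\mu_a(x)$ and $\sum_xw(x,y)\le\mu_b(y)$. We let $M_{a,b}(S,T)$ be the maximum total weight.

**Fact 6.** *Some upward closed $U$ satisfies $\mu_a(S\setminus U)+\mu_b(T\cap U)\le M_{a,b}(S,T)$.*

**Proof.** By the max-flow min-cut theorem, there are $S'\subseteq S$ and $T'\subseteq T$ that cover all the pairs and satisfy $\mu_a(S')+\mu_b(T')=M_{a,b}(S,T)$. Take $U$ to be the upward closure of $S\setminus S'$. ∎

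We use three classical results.

* **Optimal transport** (Brenier [4], McCann [20]). Let $\rho,\rho'$ be compactly supported densities on $\mathbb R^n$ of equal mass. A coupling that minimizes $\int\|z-z'\|^2$ is given by $z'=\nabla h(z)$ for a convex function $h$. At $\rho$-almost every $z$, the map $\nabla h$ has a symmetric positive definite derivative $D(z)$, and $\rho(z)=\rho'(\nabla h(z))\det D(z)$. By convexity and positive definiteness, any two distinct such points satisfy $\langle z-\tilde z,\nabla h(z)-\nabla h(\tilde z)\rangle>0$.
* **The area inequality** [9, §§3.1–3.2]. If $\Phi$ is injective on a measurable set $E\subseteq\mathbb R^n$ and approximately differentiable almost everywhere on $E$, then $\Phi(E)$ has outer volume at least $\int_E|\det\Phi'|$.
* **Fischer's inequality.** The principal submatrices of a positive definite matrix $N$ satisfy $\det N_V\cdot\det N_{V^c}\ge\det N$ for every index set $V$.

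## 3. Proofs of Theorems 2 and 5

The first lemma says that a matching can be rerouted along chains so that any event about a single step has polynomially comparable probability, or more, for a random maximal chain.

**Lemma 7 (routing).** *Let $(a,b)$ be $\gamma$-separated, let $S,T\subseteq L$, and let $m\ge1$ be an integer. Put*
$$c_j=a+\frac jm(b-a),\qquad\kappa=\min\Big(1,\frac{\gamma^2\sqrt m}{64}\Big).$$
*There is a measure $\nu$ of total mass $M_{a,b}(S,T)$ on sequences $y_0\subseteq\dots\subseteq y_m$ in $L$ with $y_0\in S$ and $y_m\in T$, such that for every $1\le j\le m$ and every $P\subseteq L\times L$,*
$$\Pr\big[(X_{c_{j-1}},X_{c_j})\in P\big]\ \ge\ \nu\big[(y_{j-1},y_j)\in P\big]^{2+9/\kappa}.$$

The second lemma says that the distance to monotonicity is witnessed by matchings between well separated times. Write $M(s,t)=M_{s,t}(f^{-1}(1),f^{-1}(0))$, and let $\Gamma$ be the set of $\gamma$-separated pairs.

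**Lemma 8.** *If $\gamma=1/(2k+1)$ for an integer $k\ge2$, then*
$$\epsilon(f)\ \le\ 7\gamma+\frac{\delta(f)}\gamma+\frac1{\gamma^2}\iint_\Gamma M(s,t)\,ds\,dt.$$

We first derive the theorems, and then prove Lemma 8.

**Proof of Theorem 5.** Use Lemma 7 with $m=1$ and $P=S\times T$. The exponent is $2+576/\gamma^2\le600/\gamma^2$. Now apply Fact 6. ∎

**Proof of Theorem 2.** Write $\epsilon=\epsilon(f)>0$ and $\delta=\delta(f)$. Choose $\gamma=1/(2k+1)$ in $[\epsilon/16,\epsilon/9]$. Let $m=4096\gamma^{-4}$, so that $\kappa=1$.

For $(a,b)\in\Gamma$, apply Lemma 7 with $S=f^{-1}(1)$ and $T=f^{-1}(0)$. Every sequence has a step at which $f$ decreases, so
$$M(a,b)\le\sum_{j=1}^m\delta(c_{j-1},c_j)^{1/11}.$$
The linear map $(a,b)\mapsto(c_{j-1},c_j)$ has determinant $1/m$. By Equation (1), the integral of $\delta(c_{j-1},c_j)$ over $\Gamma$ is therefore at most $m\delta$. Hölder's inequality gives $\iint_\Gamma M\le m(m\delta)^{1/11}$, and Lemma 8 yields
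$$2\gamma\ \le\ \frac\delta\gamma+\frac{m^{12/11}\delta^{1/11}}{\gamma^2}.$$
Thus either $\delta\ge\gamma^2$ or $\delta\ge\gamma^{33}m^{-12}=\Omega(\epsilon^{81})$. ∎

**Proof of Lemma 8.** We first show that the approximating function may depend on time. Suppose $g:L\times[0,1]\to\{0,1\}$ is monotone in both arguments, and let $r$ be uniform in $[0,1]$. Then
$$\epsilon(f)\le\Pr[f(X_r)\ne g(X_r,r)].\tag{2}$$
Indeed, let $\Theta_0\le\dots\le\Theta_n$ be $n+1$ fresh independent uniform times, sorted. Conditioned on $X_r=x$, the time $r$ is distributed as $\Theta_{|x|}$. So $x\mapsto g(x,\Theta_{|x|})$ is a random monotone function whose expected distance from $f$ is the right side of (2).

Now select $s_i$ uniformly in $[(2i-1)\gamma,2i\gamma]$, independently for $i=1,\dots,k$. For $i<j$ the pair $(s_i,s_j)$ lies in $\Gamma$. By Fact 6 there is a monotone $g_{ij}$ such that
$$f(X_{s_i})\le g_{ij}(X_{s_i})\quad\text{and}\quad g_{ij}(X_{s_j})\le f(X_{s_j}),\tag{3}$$
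except with probability $M(s_i,s_j)$. Define
$$g(x,r)=\max_{i<k:\ s_i<r}\ \min_{j>i}\ g_{ij}(x),$$
where an empty maximum is $0$. This function is monotone in both arguments.

Suppose (3) holds for all $i<j$, and let $s_i<r<s_{i+1}$. Then
$$f(X_{s_i})\le\min_{j>i}g_{ij}(X_{s_i})\le g(X_r,r)\le\max_{i'\le i}g_{i',i+1}(X_{s_{i+1}})\le f(X_{s_{i+1}}).$$
In particular, the two outer values differ for at most one $i$. For every other $i$, a disagreement $f(X_r)\ne g(X_r,r)$ means that $f$ decreases from $X_{s_i}$ to $X_r$, or from $X_r$ to $X_{s_{i+1}}$.

The exceptional interval has length at most $3\gamma$, and the complement of $[s_1,s_k]$ has length at most $4\gamma$. By (2),
$$\epsilon(f)\le7\gamma+\sum_{i<k}\int_{s_i}^{s_{i+1}}\big(\delta(s_i,r)+\delta(r,s_{i+1})\big)\,dr+\sum_{i<j}M(s_i,s_j).$$
The $s_i$ have density $1/\gamma$ on disjoint intervals. Taking expectations and using (1) proves the lemma. ∎

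## 4. Proof of the routing lemma

### 4.1. Constructing the paths

We may assume $M_{a,b}(S,T)>0$. Let $w$ be a maximum fractional matching, and lift it to the following measure on $\mathcal O\times\mathcal O$:
$$\sum_{x,y}w(x,y)\ \lambda(\,\cdot\mid X_a=x)\otimes\lambda(\,\cdot\mid X_b=y).$$
Its marginals $\nu,\nu'$ are both at most $\lambda$. They are concentrated on $\{X_a\in S\}$ and $\{X_b\in T\}$, respectively. Let $\rho=d\nu/d\lambda\le1$.

Call $(z,z')$ *admissible* if no $i$ has $z_i<a$ and $z_i'>b$. This is a closed condition. For couplings of $\nu,\nu'$ it agrees almost everywhere with $X_a(z)\subseteq X_b(z')$. The couplings supported on admissible pairs form a nonempty weakly compact set. Let $\pi$ be one that minimizes $\int\|z-z'\|^2$.

For $x\in L$, let
$$E_x=\{(z,z'):X_a(z)\subseteq x\subseteq X_b(z')\}.$$
Consider the restriction of $\pi$ to a measurable subset of $E_x$. *Every* coupling of its two marginals is admissible. Hence this restriction is optimal for the unconstrained transport problem.

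We use this twice: first for the pieces $\{X_a(z)=x\}$, which partition the first marginal, and then for the sets $E_x$ themselves. There are finitely many of each. After discarding a null set we obtain the following.

* **(T1)** The coupling $\pi$ is given by a map $z'=F(z)$, which on each piece $\{X_a(z)=x\}$ is the gradient of a convex function. Its derivative $D(z)$ is positive definite. Since $\nu'\le\lambda$, we have $\det D(z)\ge\rho(z)$.
* **(T2)** If $z\ne\tilde z$, and $(z,F(z))$ and $(\tilde z,F(\tilde z))$ lie in a common $E_x$, then $\langle z-\tilde z,F(z)-F(\tilde z)\rangle>0$.

**Notation 2.** For $t\in[0,1]$, let
$$p=F(z)-z,\qquad z^t=z+tp,\qquad c(t)=a+t(b-a),\qquad Y_t(z)=X_{c(t)}(z^t).$$

By convexity $z^t\in\mathcal O$, so $Y_t\in L$. The quantity $z_i^t-c(t)$ is affine in $t$, and if it is negative at $t=0$ then it is negative at $t=1$. Therefore $Y_t$ increases with $t$, from $Y_0\in S$ to $Y_1\in T$. The sequences required in Lemma 7 are $y_j=Y_{j/m}(z)$, with $z$ distributed according to $\nu$.

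The distribution of each $z^t$ is absolutely continuous. For $t=1$ it is $\nu'$. For $t<1$ we have $\|z^t-\tilde z^t\|\ge(1-t)\|z-\tilde z\|$ on each piece. In particular, for fixed $t$ and $\ell$, the event $z^t_i=\ell$ is null.

Fix one step $[t,t']=[\frac{j-1}m,\frac jm]$, and write $c=c(t)$ and $c'=c(t')$. We say that coordinate $i$ *meets* a level $\ell$ if $\ell$ lies between $z_i^t$ and $z_i^{t'}$. Define
$$Z_\ell(z)=\prod_{i\text{ meets }\ell}\Big(1+\frac{|p_i|}\gamma\Big).$$

**Lemma 9.** *Let $P\subseteq L\times L$ and $E=\{z:(Y_t,Y_{t'})\in P\}$. Then*
$$\int_E\frac{d\nu}{Z_cZ_{c'}}\ \le\ \Pr[(X_c,X_{c'})\in P]^{1/2}.$$

**Lemma 10.** *For every $\ell\in[\gamma,1-\gamma]$, we have $\int Z_\ell^{4\kappa/9}\,d\nu\le1$.*

These two lemmas imply Lemma 7. Put $Z=Z_cZ_{c'}$ and $q=2\kappa/9$. By Lemma 10 and Cauchy–Schwarz, $\int Z^q\,d\nu\le1$. By Hölder's inequality and Lemma 9,
$$\nu(E)^{1+1/q}\le\Big(\int_EZ^{-1}d\nu\Big)\Big(\int Z^qd\nu\Big)^{1/q}\le\Pr[(X_c,X_{c'})\in P]^{1/2}.$$
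Squaring gives the exponent $2+9/\kappa$. Both lemmas follow from a single inequality, which we prove next.

### 4.2. Merging two points of a path

In this subsection $0\le t<t'\le1$ are arbitrary. Since $Y_t\subseteq Y_{t'}$, each pair $(z_i^t,z_i^{t'})$ lies in
$$R=\{(u,v)\in[0,1]^2:\ u\ge c(t)\ \text{ or }\ v<c(t')\}.$$

**Definition 3.** A *rule* for $[t,t']$ is a Borel function $\varphi:R\to[0,1]$ with the following properties.

1. It is nondecreasing in the product order, and it increases strictly when both arguments do.
2. For some $\theta$, we have $\varphi(u,v)<\theta$ whenever $u<c(t)$, and $\varphi(u,v)\ge\theta$ whenever $v\ge c(t')$.
3. It is differentiable at $(z_i^t,z_i^{t'})$, for all $i$ and $\nu$-almost all $z$.

The *merging map* of $\varphi$ is $\Phi(z)=\big(\varphi(z_i^t,z_i^{t'})\big)_{i=1}^n$. For two rules $\varphi,\psi$ we put
$$J=\sqrt{\varphi_u\psi_v}+\sqrt{\varphi_v\psi_u},$$
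where subscripts denote partial derivatives.

If $\varphi$ satisfies Item 1 on the entire square, then Item 2 holds automatically, with $\theta=\varphi(c(t),c(t'))$.

**Lemma 11.** *For any two rules $\varphi,\psi$ for $[t,t']$ and any Borel set $E$,*
$$\int_E\ \prod_{i=1}^nJ(z_i^t,z_i^{t'})\ d\nu\ \le\ \lambda(\Phi(E))^{1/2}.$$

**Proof.** By Item 1, the merging maps $\Phi,\Psi$ take values in $\mathcal O$. We show that they are injective, and then bound the product of their Jacobians.

*Injectivity.* Suppose $\Phi(z)=\Phi(\tilde z)$ with $z\ne\tilde z$, and let $x=X_\theta(\Phi(z))$. By Item 2, $Y_t\subseteq x\subseteq Y_{t'}$ holds for both points. So both transport pairs lie in $E_x$. Write $d=z-\tilde z$ and $e=F(z)-F(\tilde z)$. By (T2), $\langle d,e\rangle>0$. Since $(1-t)t'>0$, it follows that
$$\langle z^t-\tilde z^t,\ z^{t'}-\tilde z^{t'}\rangle=\big\langle(1-t)d+te,\ (1-t')d+t'e\big\rangle>0.$$
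Hence in some coordinate the two differences are nonzero and have the same sign. By Item 1, $\Phi(z)$ and $\Phi(\tilde z)$ differ in that coordinate, a contradiction. The same argument applies to $\Psi$.

*Jacobians.* Let $D_t=(1-t)I+tD$. Applying the AM–GM inequality to each eigenvalue, and then (T1), gives
$$\det D_t\ge(\det D)^t\ge\rho^t\ge\rho.$$
The same holds for $D_{t'}$. The matrix $N=D_{t'}D_t^{-1}$ is symmetric positive definite, because its two factors are positive definite and commute.

Write $\varphi^i_u$ for $\varphi_u(z_i^t,z_i^{t'})$, and similarly for the other partial derivatives. All of them are nonnegative. We have $\Phi'=\big(\mathrm{diag}(\varphi_u^i)+\mathrm{diag}(\varphi_v^i)N\big)D_t$. Expanding by rows, and indexing the second sum by complements, gives
$$\frac{\det\Phi'}{\det D_t}=\sum_{V\subseteq Q}\ \prod_{i\notin V}\varphi_u^i\prod_{i\in V}\varphi_v^i\cdot\det N_V,\qquad
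\frac{\det\Psi'}{\det D_t}=\sum_{V\subseteq Q}\ \prod_{i\notin V}\psi_v^i\prod_{i\in V}\psi_u^i\cdot\det N_{V^c}.$$
By Cauchy–Schwarz and Fischer's inequality, the product of these sums is at least $\det N\cdot\prod_iJ(z_i^t,z_i^{t'})^2$. Therefore
$$\sqrt{\det\Phi'\det\Psi'}\ \ge\ \sqrt{\det D_t\det D_{t'}}\ \prod_iJ\ \ge\ \rho\prod_iJ.$$
Integrate over $E$ with respect to $\lambda$. By Cauchy–Schwarz and the area inequality, the left side integrates to at most $\sqrt{\lambda(\Phi(E))\lambda(\Psi(E))}$. Since $\lambda(\Psi(E))\le1$, the lemma follows. ∎

### 4.3. Proof of Lemma 9

Rescale arguments and values by the affine map that takes $c$ to $0$ and $c'$ to $1$. This does not change partial derivatives. After rescaling, the pair $(u,v)$ of coordinate $i$ satisfies
$$|u-v|=\frac{|p_i|}{b-a}\le\frac{|p_i|}\gamma.$$
The domain $R$ splits into three regions: $R_1=\{u<0\}$, $R_2=\{u\ge0,\ v<1\}$ and $R_3=\{v\ge1\}$. Moving upward in the product order never decreases the index of the region.

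*The first rule.* Let
$$\varphi=u\ \text{ on }R_1,\qquad\varphi=\frac u{1+u-v}\ \text{ on }R_2,\qquad\varphi=v\ \text{ on }R_3.$$
Item 1 holds within each region. The values are negative on $R_1$, lie in $[0,1)$ on $R_2$, and are at least $1$ on $R_3$. So Items 1 and 2 hold on $R$. Moreover, in the original scale,
$$X_c(\Phi(z))=Y_t(z)\quad\text{and}\quad X_{c'}(\Phi(z))=Y_{t'}(z).$$
It follows that $\lambda(\Phi(E))\le\Pr[(X_c,X_{c'})\in P]$.

*The second rule.* Let $\chi(u)$ equal $0$, $u^2/2$ or $u-1/2$, according as $u\le0$, $0\le u\le1$ or $u\ge1$. The function $\psi^\circ(u,v)=\chi(u)+v-\chi(v)$ is nondecreasing, lies between $u$ and $v$, and is strictly increasing in $v$ for $v<1$. Define
$$\psi(u,v)=\begin{cases}v/(1+v)&\text{if }u<0<v<1,\\ 1/(2-u)&\text{if }0\le u<1\le v,\\ \psi^\circ(u,v)&\text{otherwise.}\end{cases}$$
This is a strictly increasing function of $v$ on $R_1$ and of $u$ on $R_3$, and it equals $\psi^\circ$ on $R_2$. So Item 1 holds within each region.

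On $[0,1]$ we have $v/(1+v)\le v-v^2/2$ and $1/(2-u)\ge(1+u^2)/2$. Thus $\psi\le\psi^\circ$ on $R_1$ and $\psi\ge\psi^\circ$ on $R_3$, which gives Item 1 across regions. Item 2 holds with $\theta=1/2$.

Both functions take values in the convex hull of $\{u,v,0,1\}$, and hence in $[0,1]$ in the original scale. Both are smooth unless $u$ or $v$ belongs to $\{0,1\}$, which is a null event. So they are rules.

*The factor $J$.* On $R_1$ we have $J=\sqrt{\psi_v}$, which equals $1$ if $v<0$ and $1/(1+v)$ otherwise. On $R_3$ we have $J=\sqrt{\psi_u}$, which equals $1$ if $u>1$ and $1/(2-u)$ otherwise. On $R_2$,
$$J=\frac{\sqrt{(1-v)\min(1-v,1)}+\sqrt{u\min(u,1)}}{1+u-v}.$$
This equals $1$ if $u,v\in(0,1)$, and otherwise its numerator is at least $1$.

In all cases, $J=1$ unless $0$ or $1$ lies between $u$ and $v$, and then $J\ge1/(1+|u-v|)$. Hence $\prod_iJ\ge1/(Z_cZ_{c'})$, and Lemma 11 completes the proof. ∎

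### 4.4. Proof of Lemma 10

We apply Lemma 11 twice, with rules for the *whole* interval $[0,1]$, and bound its right side by $1$. The arguments of a rule are now $(u,v)=(z_i,F(z)_i)$.

**Claim 10.1.** $\int e^{\|p\|^2/2}\,d\nu\le1$.

**Proof.** Write $u=\sin^2\alpha$ and $v=\sin^2\beta$, with $\alpha,\beta\in[0,\pi/2]$. Take $\varphi=\psi=\sin^2\frac{\alpha+\beta}2$. This function is increasing on the square and smooth in its interior, so it is a rule. We get
$$J^{-2}=\frac{\sin2\alpha\,\sin2\beta}{\sin^2(\alpha+\beta)}=1-\frac{\sin^2(\alpha-\beta)}{\sin^2(\alpha+\beta)}\le1-(u-v)^2,$$
using $u-v=\sin(\alpha+\beta)\sin(\alpha-\beta)$. Thus $J\ge e^{(u-v)^2/2}$. ∎

**Claim 10.2.** $\int Z_\ell^{\kappa/2}\,e^{-\|p\|^2/16}\,d\nu\le1$.

**Proof.** Write the step under consideration as $[\tau-\eta,\tau+\eta]$, where $\eta=1/(2m)$. We may assume $\tau\le1/2$. Otherwise, use the construction below for $1-\tau$ with the two arguments exchanged.

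Use the coordinates $y=(1-\tau)u+\tau v$ and $d=v-u$. A coordinate meets $\ell$ exactly when it lies in the *strip* $|y-\ell|\le\eta|d|$. We construct a rule that stretches this strip.

Let $K=\sqrt m/32$, so that $K\eta\le1/64$ and $K^2\eta=1/2048$. For $d\ge0$ put
$$H(y,d)=Kd\,(1-y)\cdot\min\big(\max(y-\ell+\eta d,\,0),\ 2\eta d\big).$$
For $d<0$ put $H(y,d)=-\tilde H(1-y,-d)$, where $\tilde H$ is given by the same formula with $1-\ell$ in place of $\ell$. Define
$$\varphi=y+H,\qquad\psi=\tau u+(1-\tau)v.$$

For $d\ge0$ we have $0\le H\le1-y$, and symmetrically for $d<0$. So $\varphi\in[0,1]$. The function $H$ is Lipschitz, and it is differentiable at $d=0$ because $H=O(d^2)$. Elsewhere it is smooth except on the boundary of the strip, which is a null event.

In the strip, the numbers $y\pm\eta d$ lie in $[0,1]$ and have $\ell$ between them. Hence $\gamma/2\le y\le1-\gamma/2$ there. Let $\sigma=K\gamma|d|/2$ inside the strip and $\sigma=0$ outside it. Differentiation gives
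$$H_y\ge\sigma-2K\eta d^2\ge\sigma-\frac{d^2}{32},\qquad0\le H_d\le4K\eta|d|.$$
Put $\xi=H_d/(1+H_y)$, so that $0\le\xi\le5K\eta|d|\le5/64$. Then
$$\varphi_u=(1+H_y)(1-\tau-\xi),\qquad\varphi_v=(1+H_y)(\tau+\xi).$$
Both are bounded below by positive constants. So $\varphi$ is a rule, as is $\psi$.

We have $\sqrt{1+s}\ge1+s/2-s^2/2$ for $s\ge-1$, and $2\tau(1-\tau)\ge\eta$. Therefore
$$J=\sqrt{1+H_y}\,\Big(\sqrt{(1-\tau)(1-\tau-\xi)}+\sqrt{\tau(\tau+\xi)}\Big)\ \ge\ \sqrt{1+H_y}\,\Big(1-\frac{\xi^2}\eta\Big).$$
Here $\xi^2/\eta\le25K^2\eta d^2\le d^2/64$, and $1+H_y\ge(1+\sigma)(1-d^2/32)$. It follows that
$$J\ge\sqrt{1+\sigma}\ e^{-d^2/16}.$$
Finally, $K\gamma/2\ge\kappa/\gamma$ and $\kappa\le1$. So inside the strip,
$$1+\sigma\ge1+\kappa|d|/\gamma\ge(1+|d|/\gamma)^\kappa.$$
Multiplying over the coordinates and applying Lemma 11 proves the claim. ∎

By Hölder's inequality and the two claims,
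$$\int Z_\ell^{4\kappa/9}\,d\nu\le\Big(\int Z_\ell^{\kappa/2}e^{-\|p\|^2/16}\,d\nu\Big)^{8/9}\Big(\int e^{\|p\|^2/2}\,d\nu\Big)^{1/9}\le1.$$
This proves Lemma 10, and with it Lemma 7. ∎

## 5. Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Let $g$ be a monotone function closest to $f$. A round queries $X_s$ and $X_t$ for independent uniform $s,t$, and each of these points has distribution $\mu$. The round can reject only if $f\ne g$ at one of them. ∎

**Proof of Proposition 4.**

*Item 1.* Let $f(x)=0$ if $|x|<n/2$, and let $f(x)=1$ if $|x|>(1/2+\alpha)n$. In the window between these bounds, let $f(x)=1$ exactly when $1\notin x$.

A round rejects only if both ranks fall in the window and the chain acquires element $1$ inside the window. This has probability $O(\alpha^3)$.

The pairs $(x,x\cup\{1\})$ inside the window are disjoint and violating. For each $k$, the smaller of the two weights, summed over such pairs with $|x|=k$, is
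$$\frac{\min(n-k,k+1)}{n(n+1)}\ge\frac1{4(n+1)}.$$
There are at least $\alpha n-2$ values of $k$. So $\epsilon(f)\ge\alpha/5$ for large $n$.

*Item 2.* Take two disjoint graded posets $A$ and $B$ with ranks $1,\dots,42$. Within each, every element lies below all elements of higher rank. In $A$ the odd ranks have $N$ elements and the even ranks have one. In $B$ the roles are reversed. Add a common bottom, a common top, and one cover relation from some $a\in A$ of rank $21$ to some $b\in B$ of rank $22$.

Joins exist within $A$ and within $B$, once the top is included. The join of $x\in A$ and $y\in B$ is $b\vee y$ if $x\le a$, and is the top otherwise. So this is a graded lattice. It has $N^{21}$ maximal chains within each of $A$ and $B$, and $N^{20}$ that use the added relation.

Let $f=1$ on $A$ and the top, and $f=0$ elsewhere. Only chains that use the added relation contain a violation, so $\delta(f)\le1/(2N+1)$. A monotone function either vanishes on all elements of $A$ of rank below $21$, or equals $1$ on all elements of $B$ of rank above $22$. Each of these two sets has measure at least $\frac{20}{44}\cdot\frac N{2N+1}>\frac15$. ∎
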